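# The square root in the depth of NESTANets is optimal, unless sequential computation can be parallelized

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neyra-Nesterenko and Adcock showed that the robust null space property of order $s$, for a frame with $M$ elements, yields stable and accurate reconstruction networks. For fixed accuracy, their networks have $O(\sqrt{M/s})$ layers. We show that the exponent $1/2$ cannot be lowered, even with polynomial width and weights chosen with full knowledge of the measurement matrix, unless all small-memory computations admit a polynomial parallel speedup. The proof rests on an unconditional construction. Given a reversible circuit with $T$ gates on polylogarithmically many wires, we build a matrix that satisfies the hypotheses of their theorem, has $\sqrt{M/s}=O(T)$, and has only $O(s\log(M/s))$ rows. Every constant-accuracy decoder for this matrix evaluates the circuit.

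## 1 Introduction

This paper concerns the recovery of $x\in\mathbb C^N$ from data $y=Ax+e$, where $A\in\mathbb C^{m\times N}$ and $W^*x$ is approximately $s$-sparse for a frame $W\in\mathbb C^{N\times M}$. We ask how many layers a neural network needs for this task.

### 1.1 The depth of stable and accurate networks

Building on [2, 3], Neyra-Nesterenko and Adcock [1] unrolled a restarted version of NESTA. The resulting *NESTANets* have linear width and need $O(\sqrt{M/s})$ layers per bit of accuracy.

The factor $\sqrt{M/s}$ comes from Nesterov's smoothing, and one might expect to do better. Classical accelerated rates have recently been beaten for matrix games [4] and for quadratics on the $\ell^1$-ball [5]. Moreover, a network is built or trained for one fixed pair $(A,W)$, so its weights can contain pseudoinverses, preconditioners or lookup tables. Oracle lower bounds such as [6] therefore do not apply: a fixed linear system is solved by one layer, whatever its condition number.

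### 1.2 Contributions and related work

We show that these freedoms do not improve the exponent, under a sequentiality assumption of the kind used in cryptography (Theorem 1). The main step is to encode a computation of length $T$ in a recovery problem with $\sqrt{M/s}=O(T)$ (Theorem 2).

For networks with freely chosen weights, Bamberger, Heckel and Krahmer [7] proved that one hidden ReLU layer cannot recover sparse vectors. They also proved that two layers of unspecified width can, under the restricted isometry property (RIP). Cahill, Chen and Wang [8] showed that the null space property cannot always be turned into the RIP by preconditioning. Neither work gives a depth lower bound that grows with $M/s$.

The closest work in method concerns linear programming. This problem is P-complete [9], and Kalai, Raz and Regev [10] proved hardness even for a fixed polyhedron and approximate solutions. Those results neither impose a null space property nor determine an exponent.

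The idea of recording a computation through consistent local views of a low-degree encoding comes from that literature [10, 11]. Restrictions to random subspaces are familiar from Grassmann tests [12]. We also use a Rosenthal-type inequality [13], Schechtman's sampling method [14], the Kashin–Garnaev–Gluskin theorem [15] and Bennett's reversible simulation [16]. The new ingredient is an encoding that remains sound for *signed* combinations of computations, in the $\ell^2$ sense required in [1], with a loss only linear in $T$.

### 1.3 Outline

Section 2 states the results. Section 3 encodes a circuit as a chain of partitions, and Section 4 turns this chain into a matrix. Section 5 deduces the depth lower bound. Section 6 lists open problems.

## 2 Results and discussion

Logarithms are to base 2. We write $\sigma_s(z)_1$ for the $\ell^1$-distance from $z$ to the $s$-sparse vectors.

### 2.1 Main result: a square-root lower bound on the depth

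The pair $(A,W)$ has the *robust null space property (rNSP)* of order $s$, with constants $0<\rho<1$ and $\gamma>0$, if
$$\|(W^*v)_S\|_2\le \frac{\rho}{\sqrt s}\|(W^*v)_{S^c}\|_1+\gamma\|Av\|_2\qquad (v\in\mathbb C^N,\ |S|\le s).$$
Let $\mathbb M_{A,W,\chi,\eta}$ be the set of all $y=Ax+e$ with
$$\|x\|_2\le1,\qquad \|e\|_2\le\eta,\qquad \sigma_s(W^*x)_1/\sqrt s+\eta\le\chi .$$

**Theorem A** ([1, Thm. 1]). *Suppose that $W$ has frame bounds $1$ and $\beta$, that $AA^*=\nu I$, and that $(A,W)$ has the rNSP. For every $k\ge1$ there is a network $\mathcal N$ of width $O(M)$, with at most $c_2\sqrt{M/s}\,k$ layers, such that*
$$\|x-\mathcal N(y)\|_2\le c_1\chi+2^{-k}\qquad (y=Ax+e\in\mathbb M_{A,W,\chi,\eta}).$$
*The constants depend only on $\rho$, $\gamma$ and $\beta$.*

Our examples have $W=I$, so $M=N$ and $\beta=1$.

A lower bound must exclude activations that themselves perform long computations. Fix a finite set of activations $\mathbb R\to\mathbb R$, each with two properties:

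- Its Lipschitz constant on $[-h,h]$ is $h^{O(1)}$ for $h\ge2$.
- On $j$-bit fixed-point inputs, it can be evaluated to within $2^{-j}$ by Boolean circuits of size $j^{O(1)}$ and depth $(\log j)^{O(1)}$.

Boolean circuits have fan-in two throughout. We include the identity, ReLU, $t^2$ and $\psi(t)=\max\{1,t\}^{-1/2}$. The last is evaluated by Newton's method.

**Definition 1.** In a *network*, each neuron applies one of these activations to an affine function of the input and of neurons in earlier layers. Complex numbers are stored as pairs of reals. A network is *$b$-bounded* if its width is at most $N^b$, and its weights, biases and neuron values on the measurement class have modulus at most $2^{N^b}$.

The weights are arbitrary real numbers in this range and may depend on $A$ in any way. For fixed accuracy and noise parameters, the class contains NESTANets, up to constant factors in width and depth. Indeed, their Huber gradient with parameter $h$ is $(z/h)\psi(|z|^2/h^2)$. Their projection multiplier at a point $v$ is $1-\psi(\|y-Av\|_2^2/\eta^2)$. Products are differences of squares.

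We use two models of sequential computation. A *program* has $w$ one-bit registers, which initially hold the input. Each instruction overwrites one register by a Boolean function of two registers. A *reversible circuit* is a sequence of permutations of $\{0,1\}^n$, called gates, each acting on at most three wires. In both models the output is one designated final bit.

**Assumption 2 (Sequentiality).** At least one of the following holds.

(a) For every $\varepsilon>0$ there is an integer $a\ge4$ such that, for infinitely many $T$, some program with $T$ instructions and $w=\lceil(\log T)^a\rceil$ registers has no equivalent Boolean circuit of size $2^{w^{0.9}}$ and depth $T^{1-\varepsilon}$.

(b) For every $\varepsilon>0$ there is $\alpha>0$ such that, for every sufficiently large $J$ and infinitely many $T$, some reversible circuit with $T$ gates on $n=\lceil J\log T\rceil$ wires has no equivalent Boolean circuit of size $2^{\alpha n}$ and depth $T^{1-\varepsilon}$.

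Both versions say that some computations cannot be polynomially accelerated by hardware much smaller than their truth tables.

**Theorem 1 (The exponent $1/2$ is optimal).** *Suppose that Assumption 2 holds. Fix $\rho,\chi\in(0,1)$, $\gamma>0$, $\varepsilon\in(0,1/2)$ and $b\ge1$. There is a sequence of real $m\times N$ matrices $A$ and orders $s$, with $N/s\to\infty$ and $m=O(s\log(N/s))$, for which the following hold.*

1. *$AA^*=\nu I$, and $(A,I)$ has the rNSP of order $s$ with constants $\rho,\gamma$.*
2. *Every $b$-bounded network satisfying*
$$\|x-\mathcal N(y)\|_2\le\tfrac15\qquad(y=Ax\in\mathbb M_{A,I,\chi,0})$$
*has more than $(N/s)^{1/2-\varepsilon}(\log N)^b$ layers.*

*Under version (b), one can also take $s\le N^{1-c}$ for a constant $c>0$.*

The theorem follows from the next result, which needs no assumption.

**Theorem 2 (Circuits as recovery problems).** *Fix $\rho,\chi\in(0,1)$, $\gamma>0$ and an integer $a\ge1$. Let $T$ be sufficiently large, and let $Q\in[2,T]$ be a power of two. Let $f$ be computed by a reversible circuit with $T$ gates on $n$ wires, where $3\le n\le(\log T)^a$. Then there are a real $m\times N$ matrix $A$, an order $s$, an index set $\Lambda$ and vectors $x_u$, $u\in\{0,1\}^n$, with the following properties.*

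*(i) $AA^*=\nu I$ with $\nu=9N/(\gamma^2s)$, and $m\le Cs\log(N/s)$. The pair $(A,I)$ has the rNSP of order $s$ with constants $\rho,\gamma$.*

*(ii) The dimensions satisfy*
$$T\le\sqrt{N/s}\le CQ^2T,\qquad \log N\le C\log T\left(\sqrt{\frac n{\log Q}}+\frac{\log T}{\log Q}\right).$$

*(iii) $\|x_u\|_2\le1$, $\ \sigma_s(x_u)_1\le\chi\sqrt s$, and $\|(x_u)_\Lambda\|_2=f(u)/2$.*

*(iv) $Ax_u=G\phi(u)$ for a matrix $G$ with entries of modulus at most $N!\sqrt\nu$. The vector $\phi(u)$ has at most $N$ entries, each the indicator of an affine subspace of $\mathbb F_2^n$.*

*Here $C$ depends only on $\rho$, $\chi$ and $a$.*

### 2.2 Discussion

First, the bounds match in the exponent. Choose constants $\chi$ and $k$ with $2c_1\chi+2^{-k}\le1/5$. Since $\mathbb M_{A,I,\chi,0}\subseteq\mathbb M_{A,I,2\chi,\chi}$, Theorem A solves the problem in Theorem 1 with $O(\sqrt{N/s})$ layers and linear width. Allowing polynomial width, or any larger constant in place of $c_1$, does not lower the exponent.

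Second, the hard matrices have the usual number of rows for compressed sensing. Under the RIP, iterative hard thresholding reaches fixed accuracy in a constant number of iterations [15, Ch. 6]. Thus the RIP and the rNSP give the same type of error bound but, under Assumption 2, very different decoding times.

Third, the measurement operator can be prescribed. Let $A'$ be any $m\times N$ matrix with $A'A'^*=\nu I$, such as a rescaled subsampled Fourier matrix. There is a unitary $W$ with $A'W=A$, and the recovery problem for $(A',W)$ is equivalent to that for $(A,I)$.

Finally, Theorem 1 is conditional. Assumption 2 is a form of the belief that iterating a cryptographic hash function or permutation is inherently sequential; compare [17]. Our proof applies to any decoder implemented by a polynomial-size Boolean circuit. In that generality, an unconditional bound would separate P from NC. Related barriers for networks are given in [18].

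## 3 Encoding a circuit by partitions

Each signal $x_u$ will have a sparse head, which encodes the final state of the circuit. It will also have a small tail, which records partial views of the intermediate states. The measurements depend only on views of the input.

The relevant kernel vectors are therefore signed combinations of runs that cancel at the input. We show that their heads are small relative to the $\ell^1$-norms of their tails.

Fix $0<\vartheta<1$, to be chosen in terms of $\rho$ and $\chi$, and put
$$\tau=\lceil216\,Q^2T/\vartheta^2\rceil,\qquad \|c\|_{(\tau)}=\min_{c=c'+c''}\big(\|c'\|_1+\tau\|c''\|_2\big).$$
By Cauchy–Schwarz, $\|c\|_{(\tau)}=\|c\|_1$ if $c$ has at most $\tau^2$ entries.

### 3.1 Error bound for one refinement

Let $\mathcal U=\{0,1\}^n$. For $\mu\in\mathbb R^{\mathcal U}$ and a partition $P$ of $\mathcal U$, let $\mu_P=(\mu(X))_{X\in P}$ be the vector of block sums.

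A *view* $\mathcal P$ is a finite family of partitions indexed by labels. We draw the label uniformly, call the resulting partition $P$, and set
$$\Phi_{\mathcal P}(\mu)=\mathbb E\|\mu_P\|_\infty .$$

**Definition 3.** The view $\mathcal P$ is a *$(\delta,B)$-refinement* of $\mathcal P'$ if their labels can be coupled so that $P$ refines $P'$ and, conditionally on each label of $P$:

- (R1) Any two distinct blocks of $P$ lie in the same block of $P'$ with probability at most $\delta$.
- (R2) For independent copies $P',P''$, the largest number of blocks of $P$ inside a set $X'\cap X''$, with $X'\in P'$ and $X''\in P''$, has expectation at most $B$.

Condition (R1) is a standard hashing property. Condition (R2) is what yields the sharp exponent.

**Lemma 3.** *If $\mathcal P$ is a $(\delta,B)$-refinement of $\mathcal P'$, then*
$$|\Phi_{\mathcal P}(\mu)-\Phi_{\mathcal P'}(\mu)|\le\max\{\sqrt\delta,\,2\sqrt B/\tau\}\ \mathbb E\|\mu_P\|_{(\tau)} .$$

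*Proof.* Fix the label of $P$. For a vector $c$ indexed by its blocks, let $c^{P'}$ be the vector of sums over blocks of $P'$. Define the seminorm $F(c)=\mathbb E\|c^{P'}\|_\infty$.

Within one block of $P'$, let $S=\sum|c_i|$ and $h=\max|c_i|$. Then $|\sum c_i|$ differs from $h$ by at most $S-h$, and
$$(S-h)^2\le S^2-hS\le\sum_{i\ne j}|c_i||c_j| .$$
Take the maximum over blocks, and apply (R1) and Jensen's inequality. This gives
$$\big|F(c)-\|c\|_\infty\big|\le\sqrt\delta\,\|c\|_1. \tag{1}$$

Next, write $\|c^{P'}\|_\infty=\langle c,g_{P'}\rangle$, where $g_{P'}$ is plus or minus the indicator of a block of $P'$. By (R2),
$$\|\mathbb Eg_{P'}\|_2^2=\mathbb E\langle g_{P'},g_{P''}\rangle\le B.$$
Hence $F(c)\le\sqrt B\|c\|_2$. For any decomposition $c=c'+c''$, this and (1) give
$$\big|F(c)-\|c\|_\infty\big|\le\sqrt\delta\|c'\|_1+(\sqrt B+1)\|c''\|_2 .$$
Necessarily $B\ge1$. Take $c=\mu_P$, minimize over decompositions, and average over labels. ∎

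### 3.2 A chain of views

**The matrix register.** Let $r$ be the least integer with $Q^r\ge\tau^2$, and put
$$D=\max\{r+3,\lceil\sqrt{n/\log Q}\rceil\}.$$
Identify $\mathbb F_Q$ linearly with $\mathbb F_2^{\log Q}$. We store the $n$ wires in a matrix $U\in\mathbb F_Q^{D\times D}$, with unused bits set to zero. We regard $U$ as a bilinear form.

**The tensor register.** Put $p=a+1$ and $d=\lceil n^{1/p}\rceil$. Let $q$ be the least power of two with $q\ge d(18pn/\vartheta^2)^2$. Let $\mathbb F$ be the field with $q^{2^{p-1}}$ elements, and choose $Z_j\subseteq\mathbb F$ with $|Z_j|=q^{2^{j-1}}$ for $1\le j\le p$. Then
$$|Z_1|\cdots|Z_{j-1}|=|Z_j|/q. \tag{2}$$
Write $Z=Z_1\times\dots\times Z_p$. The second register is a $p$-linear form $Y$ on $\mathbb F^d$. We reserve one of its $d^p$ entries for each wire.

Set $B_0=|\mathbb F|^{d2^{p-1}}$. Since $d=O((\log T)^{a/(a+1)})$ and $\log q=O(\log\log T)$, we have $B_0=T^{o(1)}$. Thus, for large $T$,
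$$B_0\le\tau^2,\qquad 2\sqrt{B_0}/\tau\le\sqrt{d/q}. \tag{3}$$

**The operations.** Initially $U$ holds $u$ and $Y=0$. Apply the $T$ gates to $U$. Then move the $n$ bits one at a time into $Y$, erasing them from $U$.

Each of these $T+n$ operations involves at most three entries of $U$ and at most one of $Y$. The values of these entries before and after the operation determine each other. All other entries are unchanged.

**The views.** At any time, partition the inputs $u$ according to the value of
$$\big(U|_{R_1\times R_2},\ Y|_{V_1\times\dots\times V_p}\big).$$
The subspaces are chosen independently, as follows.

- For a given subspace $E_i\subseteq\mathbb F_Q^D$ of dimension at most three, $R_i$ is uniform among the subspaces of dimension $r+\dim E_i$ containing $E_i$.
- Each $V_j$ is *plain*, *pinned* or *full*. A plain factor is the span of $(1,z_j,\dots,z_j^{d-1})$, with $z_j$ uniform in $Z_j$. A pinned factor is spanned by this vector and one given coordinate vector. A full factor is $\mathbb F^d$. At most one factor is full.

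The label consists of $R_1$, $R_2$ and the $z_j$ of the non-full factors. The tensor part takes at most $B_0$ values. The *basic view* has $E_1=E_2=\{0\}$ and all factors plain.

**Lemma 4.** *Enlarging one $E_i$ by one dimension gives a $(Q^{-r},1+Q^3)$-refinement.*

*Proof.* By symmetry, suppose that $E_2$ is enlarged by a vector $e\notin E_2$. Given $R_2$, choose $R_2^+$ uniformly among the subspaces of dimension $\dim R_2+1$ containing $R_2$ and $e$. This rule is invariant under automorphisms fixing $E_2+\langle e\rangle$ pointwise, so $R_2^+$ has the required uniform distribution.

Exactly $Q^r$ hyperplanes of $R_2^+$ contain $E_2$ but not $e$. Each of them produces $R_2^+$ with probability one. By Bayes' rule, every value of $R_2$ has conditional probability at most $Q^{-r}$ given $R_2^+$.

Two distinct hyperplanes span $R_2^+$. Hence the corresponding two restrictions determine a bilinear form on $R_1\times R_2^+$. In particular, two distinct blocks merge for at most one hyperplane, which proves (R1).

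For (R2), if the two sampled hyperplanes differ, each intersection contains at most one block. They coincide with probability at most $Q^{-r}$. In that case each intersection contains at most $Q^{\dim R_1}\le Q^{r+3}$ blocks. ∎

**Lemma 5.** *Making a plain or pinned factor $V_j$ full gives a $(d/|Z_j|,B_0)$-refinement.*

*Proof.* Blocks with different matrix parts never merge. This already gives (R2).

Now consider distinct blocks with the same matrix part. Their tensor parts differ by a nonzero multilinear form. Fix its other arguments so that it is a nonzero linear functional of the $j$th argument. If the blocks merge, this functional vanishes at $(1,z_j,\dots,z_j^{d-1})$. That happens for fewer than $d$ values of $z_j$. ∎

We now connect the basic views before and after one operation.

1. Enlarge $E_1$ and $E_2$ until they contain the row and column coordinate vectors of the entries involved. This takes at most six refinements from Lemma 4.
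2. If an entry of $Y$ is involved, pin each factor to the corresponding coordinate. Do this one factor at a time, passing from plain to full to pinned. This uses Lemma 5 a total of $2p$ times.
3. Perform the operation.
4. Undo the changes of view made in steps 2 and 1.

Step 3 does not change any partition. Indeed, the restrictions before the operation determine the entries involved, hence the change in $(U,Y)$, and hence the restrictions afterwards. The same argument applies in reverse.

Concatenate these paths for all operations. Then pin all factors to the entry of $Y$ that holds the output. The chain has at most $12(T+n)\le24T$ links from Lemma 4 and at most $4pn+2p\le6pn$ links from Lemma 5.

Call its first view $\mathcal P_0$. At the end $U=0$, so the last view consists of partitions $H_z$ that depend only on $z\in Z$. The function $f$ is constant on each block of $H_z$. Let $\mathcal H_j$ be the view obtained from the last view by making factor $j$ full.

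### 3.3 Error bound for the chain

Form three lists of views, with repetitions:

- the finer views of the links from Lemma 4;
- the finer views of the links from Lemma 5;
- the views $\mathcal H_1,\dots,\mathcal H_p$.

Choose a list, then a view in it, then a label, each uniformly. Let $\pi$ be the resulting distribution on labelled partitions, and define
$$\Gamma(\mu)=\mathbb E_{P\sim\pi}\|\mu_P\|_{(\tau)} .$$
Call $\mu$ *invisible* if $\mu_P=0$ for every partition $P$ in $\mathcal P_0$.

**Theorem 6.** *Every invisible $\mu$ satisfies*
$$\big(\mathbb E_z\|\mu_{H_z}\|_2^2\big)^{1/2}\le4\vartheta\,\Gamma(\mu).$$

*Proof.* Write $\Gamma=\Gamma(\mu)$ and $g(z)=\|\mu_{H_z}\|_2$. We first bound the mean of $g$, and then its fluctuations.

Sum Lemma 3 along the chain, starting from $\Phi_{\mathcal P_0}(\mu)=0$. By (3) and the choices of $r$, $\tau$ and $q$,
$$\mathbb E_z\|\mu_{H_z}\|_\infty\le\Big(3\cdot24T\cdot\frac{3Q^2}{\tau}+3\cdot6pn\sqrt{d/q}\Big)\Gamma\le2\vartheta^2\Gamma .$$

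Put $h_j=\mathbb E_{P\in\mathcal H_j}\|\mu_P\|_1$. These partitions have at most $B_0\le\tau^2$ blocks, so $\sum_jh_j\le3p\Gamma$. Merging blocks cannot increase the $\ell^1$-norm, so $\mathbb E_z\|\mu_{H_z}\|_1\le\min_jh_j\le3\Gamma$. The inequality $\|c\|_2^2\le\|c\|_\infty\|c\|_1$ and Cauchy–Schwarz now give
$$\mathbb Eg\le\sqrt6\,\vartheta\,\Gamma. \tag{4}$$

Fix all coordinates of $z$ except $z_j$. Let $c=\mu_P$ for the corresponding partition in $\mathcal H_j$. Then
$$(g(z)-\|c\|_2)^2\le\big|g(z)^2-\|c\|_2^2\big|\le\sum_{i\ne i'\text{ merged in }H_z}|c_i||c_{i'}| .$$
By Lemma 5, and because the mean is the best constant approximation in $L^2$,
$$\|g-\mathbb E_{z_j}g\|_{L^2(z_j)}\le\sqrt{d/|Z_j|}\,\|c\|_1. \tag{5}$$

Let $g_j=\mathbb E[g\mid z_1,\dots,z_j]$. The difference $g_j-g_{j-1}$ is the average of $g-\mathbb E_{z_j}g$ over $z_{j+1},\dots,z_p$. By Minkowski's inequality and (5),
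$$\|g_j-g_{j-1}\|_{L^2(z_j)}\le\sqrt{d/|Z_j|}\ \mathbb E_{z_{j+1},\dots,z_p}\|c\|_1 .$$

On a uniform space with $k$ points, the $L^2$-norm is at most $\sqrt k$ times the $L^1$-norm. Apply this in the variables $z_1,\dots,z_{j-1}$ and use (2). We obtain
$$\|g_j-g_{j-1}\|_{L^2}\le\sqrt{d/q}\,h_j.$$
Together with (4), this yields
$$\|g\|_{L^2}\le\mathbb Eg+3p\sqrt{d/q}\,\Gamma\le(\sqrt6\,\vartheta+\vartheta^2)\Gamma\le4\vartheta\Gamma. \qquad ∎$$

## 4 From partitions to measurement matrices

Storing the vectors $\mu_P$ directly would make $N/s$ too large, because the partitions have many blocks. Instead we control $\Gamma$ by random sums of density $\tau^{-2}$. A second family of random sums prevents the tail from concentrating on few coordinates.

### 4.1 Two lemmas

We use Khintchine's inequality $\mathbb E|\sum\pm c_i|\ge\|c\|_2/\sqrt2$ for independent uniform signs [19]. The first lemma is a standard estimate of Rosenthal type, included with explicit constants.

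**Lemma 7.** *Let the $\zeta_i$ be independent, equal to $\pm\tau^2$ with probability $1/(2\tau^2)$ each, and zero otherwise. Then*
$$\mathbb E\Big|\sum\zeta_ic_i\Big|\ge\tfrac18\|c\|_{(\tau)}.$$

*Proof.* Let $S=\{i:\zeta_i\ne0\}$. By Khintchine's inequality, the left side is at least $\tau^2\,\mathbb E\|c_S\|_2/\sqrt2$. Let $c'$ contain the $\tau^2$ entries of largest modulus (all entries, if there are fewer), and put $c''=c-c'$.

Each index of $c'$ is the only one of these indices in $S$ with probability at least $\tau^{-2}/e$. So the left side is at least $\|c'\|_1/4$. This suffices if $\tau\|c''\|_2\le\|c'\|_1$.

Otherwise, $\|c''\|_\infty\le\|c'\|_1/\tau^2\le\|c''\|_2/\tau$. The variable $\xi=\|c''_S\|_2^2$ then satisfies
$$\mathbb E\xi=\|c''\|_2^2/\tau^2,\qquad \mathbb E\xi^2\le(\mathbb E\xi)^2+\|c''\|_\infty^2\,\mathbb E\xi\le2(\mathbb E\xi)^2.$$
Hölder's inequality gives $\mathbb E\sqrt\xi\ge(\mathbb E\xi)^{3/2}/(\mathbb E\xi^2)^{1/2}\ge\sqrt{\mathbb E\xi/2}$. Thus the left side is at least $\tau\|c''\|_2/2\ge\|c\|_{(\tau)}/4$. ∎

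**Lemma 8.** *Let $1\le s'\le N'$. Suppose that every $v$ in a subspace $K_0\subseteq\mathbb R^{N'}$ satisfies*
$$\|v\|_2\le\frac{\rho}{6\sqrt{s'}}\|v\|_1 .$$
*Put $N=(N')^2$ and $s=N's'$. Let $\mathcal R:\mathbb R^{N'}\to\mathbb R^N$ be the isometry that repeats each coordinate $N'$ times and divides by $\sqrt{N'}$. Then there is a real matrix $A$ with $O_\rho(s\log(eN/s))$ rows such that*
$$A\mathcal RK_0=\{0\},\qquad AA^*=\frac{9N}{\gamma^2s}I,$$
*and $(A,I)$ has the rNSP of order $s$ with constants $\rho,\gamma$.*

*Proof.* For $1\le k<N$, the Kashin–Garnaev–Gluskin theorem [15, Ch. 10] provides a subspace of $\mathbb R^N$ of codimension at most $k$ on which
$$\|v\|_2\le C\sqrt{\log(eN/k)/k}\,\|v\|_1.$$
Hence there is a subspace $K_1$, possibly $\{0\}$, of codimension $O_\rho(s\log(eN/s))$ on which $\|v\|_2\le\rho\|v\|_1/(6\sqrt s)$. Define
$$K=\{v:\ \mathcal R^*v\in K_0,\ \ v-\mathcal R\mathcal R^*v\in K_1\}.$$
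This subspace contains $\mathcal RK_0$. Its codimension is at most $N'+\operatorname{codim}K_1$, and $N'\le s$.

We have $\|\mathcal R^*v\|_1\le\|v\|_1/\sqrt{N'}$ and $\|\mathcal R\mathcal R^*v\|_1\le\|v\|_1$. Therefore
$$\|v\|_2\le\|\mathcal R^*v\|_2+\|v-\mathcal R\mathcal R^*v\|_2\le\frac{\rho}{2\sqrt s}\|v\|_1\qquad(v\in K). \tag{6}$$
The resulting bound on $\|v\|_2$ extends to $K+iK$, because $\|\operatorname{Re}v\|_1^2+\|\operatorname{Im}v\|_1^2\le\|v\|_1^2$.

Let the rows of $A$ be an orthonormal basis of $K^\perp$, multiplied by $3\sqrt{N/s}/\gamma$. Given $v\in\mathbb C^N$, let $v^\perp$ be its component orthogonal to $\ker A$. Applying (6) to $v-v^\perp$ gives, for $|S|\le s$,
$$\begin{aligned}
\|v\|_2&\le\frac\rho{2\sqrt s}\|v\|_1+\frac32\sqrt{N/s}\,\|v^\perp\|_2\\
&\le\frac12\|v\|_2+\frac\rho{2\sqrt s}\|v_{S^c}\|_1+\frac\gamma2\|Av\|_2 .
\end{aligned}$$
Rearranging proves the rNSP. ∎

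### 4.2 Proof of Theorem 2

Take $\vartheta=\rho\chi/384$ and $\lambda=\lceil24/\rho\rceil$.

**Step 1: counting.** There are $O(T)$ views. Each has at most $Q^{2(r+3)D}|Z|$ labels, and each partition has at most $Q^{(r+3)^2}B_0$ blocks. Also $Q^{r+3}=T^{O(1)}$.

We can therefore choose an integer $N_0$, with $\log N_0=O(D\log T)$, that bounds $\tau^2$, $|Z|$, $1/\min_P\pi(P)$ and the total number of blocks in all views.

**Step 2: sampling.** Put $\Sigma(\mu)=(\mathbb E_{P\sim\pi}\|\mu_P\|_2^2)^{1/2}$. Define two random linear functionals of $\mu$:
$$F_1=\sum_{X\in P}\zeta_X\mu(X)\quad(P\sim\pi),\qquad F_2=\sum_P\sum_{X\in P}\pm\sqrt{\pi(P)}\,\mu(X).$$
Here the $\zeta_X$ are as in Lemma 7, and the signs are independent and uniform. Then
$$\mathbb E|F_1|\ge\Gamma/8,\qquad\mathbb EF_1^2=\tau^2\Sigma^2,\qquad\mathbb E|F_2|\ge\Sigma/\sqrt2,\qquad\mathbb EF_2^2=\Sigma^2. \tag{7}$$

Set $s'=|Z|N_0^{10}$ and $L=\lambda^2\tau^2s'$. We claim that there are realizations $F_{i,1},\dots,F_{i,L}$ such that
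$$\Big|\frac1L\sum_{l=1}^L|F_{i,l}(\mu)|^j-\mathbb E|F_i(\mu)|^j\Big|\le\frac{\Sigma(\mu)^j}{10} \tag{8}$$
for all $\mu$ and all $i,j\in\{1,2\}$.

To see this, note that $|F_i|\le N_0^2\Sigma$ always. Modulo its null space, $\Sigma$ is a Euclidean norm in dimension at most $N_0$. On its unit sphere, each $|F_i|^j$ is bounded by $N_0^4$ and is $2N_0^4$-Lipschitz.

Take a net of this sphere with mesh $1/(80N_0^4)$ and at most $(240N_0^4)^{N_0}$ points. For independent realizations, Hoeffding's inequality bounds the probability of a deviation above $1/20$ at one point by $2\exp(-L/(200N_0^8))$. Since $L\ge N_0^{10}$, a union bound and the Lipschitz estimate prove (8).

**Step 3: the signal space.** Define a linear map $\mathcal L\mu=(x^{\rm head},x^{\rm tail})\in\mathbb R^{N'}$ as follows.

- For each $z\in Z$ and $X\in H_z$, the head contains $s'/|Z|$ copies of $\mu(X)/\sqrt{s'}$.
- The tail consists of the $2L$ numbers $\chi\sqrt{s'}\,F_{i,l}(\mu)/(2L)$.

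The head has at most $B_0s'$ coordinates, so
$$\tau^2\le N'/s'\le3\lambda^2\tau^2. \tag{9}$$
By construction, $\|x^{\rm head}\|_2^2=\mathbb E_z\|\mu_{H_z}\|_2^2$. From (7) and (8),
$$\|x^{\rm tail}\|_2\le\frac{\chi\Sigma}{\lambda},\qquad \frac{\|x^{\rm tail}\|_1}{\sqrt{s'}}\ge\chi\Big(\frac\Gamma{16}+\frac\Sigma4\Big). \tag{10}$$

If $\mu$ is invisible, Theorem 6 and (10) give
$$\|\mathcal L\mu\|_2\le4\vartheta\Gamma+\frac{\chi\Sigma}{\lambda}\le\frac{\rho\chi}6\Big(\frac\Gamma{16}+\frac\Sigma4\Big)\le\frac{\rho}{6\sqrt{s'}}\|\mathcal L\mu\|_1 .$$
Apply Lemma 8 to $K_0=\{\mathcal L\mu:\mu\text{ invisible}\}$. This proves (i).

The first part of (ii) follows from (9), since $N/s=N'/s'$. The second follows from $\log N=O(D\log T)$ and $r=O(\log T/\log Q)$.

**Step 4: the signals.** Let $e_u$ be the unit mass at $u$, and set $x_u=\frac12\mathcal R\mathcal Le_u$.

The head of $\mathcal Le_u$ is $s'$-sparse and has norm one. For $\mu=e_u$ we have $\Sigma=1$, $\mathbb E|F_1|=1$ and $\mathbb E|F_2|\le1$. By (8) and (10), its tail has $\ell^1$-norm at most $2\chi\sqrt{s'}$ and $\ell^2$-norm at most one. Hence $\|x_u\|_2\le1$ and $\sigma_s(x_u)_1\le\chi\sqrt s$.

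Let $\Lambda$ consist of all copies of head coordinates whose block has $f=1$. Then $\|(x_u)_\Lambda\|_2=f(u)/2$, which proves (iii).

**Step 5: the measurements.** Let $\phi(u)$ list the indicators of the blocks of the partitions in $\mathcal P_0$. The initial restrictions are $\mathbb F_2$-linear in $u$, so these blocks are affine subspaces.

If $\sum_u\mu(u)\phi(u)=0$, then $\mu$ is invisible, and so $\sum_u\mu(u)Ax_u=0$. Thus $\phi(u)\mapsto Ax_u$ extends to a linear map.

To bound its matrix, choose a basis $\phi(u_1),\dots,\phi(u_k)$ of the span. Select $k$ coordinates on which these vectors form an invertible zero-one matrix. By Cramer's rule, its inverse has entries of modulus at most $(k-1)!$. Since $\|Ax_u\|_2\le\sqrt\nu$ and $k\le N_0\le N$, we obtain (iv). ∎

## 5 Final arguments

**Lemma 9.** *In the setting of Theorem 2, suppose that a $b$-bounded network with $\ell\le N$ layers recovers every $x_u$ to within $1/5$. Then $f$ has a Boolean circuit of size $N^{O(1)}$ and depth $\ell(\log N)^{O(1)}$. The exponents depend only on $b$ and the activations.*

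*Proof.* Each entry of $\phi(u)$ is a conjunction of at most $n$ parity checks. Compute these entries, then $G\phi(u)$, and then the network, in fixed-point arithmetic with rounded weights hardwired.

All exact values are bounded by $2^{N^{O(1)}}$. While errors remain below one, each layer amplifies them by at most $2^{N^{O(1)}}$. Hence $N^{O(1)}$ bits suffice to obtain an output $\hat x$ with $\|\hat x-x_u\|_2\le0.21$.

At this precision, the sums, products and activations of one layer take polynomial size and polylogarithmic depth. By (iii), $f(u)=1$ exactly when $\|\hat x_\Lambda\|_2^2>1/16$. ∎

*Proof of Theorem 1.* Suppose first that Assumption 2(a) holds. Take one of its programs, with $T$ large.

Bennett's pebbling theorem [16] states the following. The end of a path of length $T$ can be reached in $O(T^{1+\varepsilon/2})$ moves with $O_\varepsilon(\log T)$ pebbles. Here the first node starts pebbled, and a move places or removes a pebble on a node whose predecessor is pebbled.

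Represent each pebble by $w$ wires holding a configuration of the program. A move adds that configuration modulo two to these wires, using $O(w)$ reversible gates. With auxiliary inputs fixed to zero, the program is therefore computed by a reversible circuit with
$$T\le T'\le T^{1+\varepsilon}\text{ gates},\qquad n=O(w\log T)\le(\log T')^{a+2}\text{ wires}.$$

Apply Theorem 2 with $Q=2$. Since $\log T\le w^{1/4}$,
$$\sqrt{N/s}=O(T^{1+\varepsilon}),\qquad \log N=O\big(\sqrt w(\log T)^{3/2}\big)=O(w^{7/8}).$$

Suppose that a $b$-bounded network with at most $(N/s)^{1/2-\varepsilon}(\log N)^b$ layers achieved error $1/5$. Lemma 9 would give a circuit for the program of size $2^{O(w^{7/8})}\le2^{w^{0.9}}$ and depth
$$T^{(1+\varepsilon)(1-2\varepsilon)}(\log T)^{O(1)}\le T^{1-\varepsilon}.$$
This contradicts the choice of the program.

Now suppose that Assumption 2(b) holds. Apply Theorem 2 to one of its circuits, with $a=2$ and $Q$ the least power of two above $T^{\varepsilon/4}$. For fixed $J$ and large $T$,
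$$\sqrt{N/s}=O(T^{1+\varepsilon/2}),\qquad \log N\le C'\big(\sqrt{J/\varepsilon}+1/\varepsilon\big)\log T,$$
where $C'$ is independent of $J$.

Fix $J$ so large that the size bound in Lemma 9 is at most $2^{\alpha n}$. A network as above would again give depth at most $T^{1-\varepsilon}$, a contradiction. Finally, $N=T^{O(1)}$ and $N/s\ge T^2$, so $s\le N^{1-c}$ for some $c>0$. ∎

## 6 Conclusions

Under Assumption 2, the exponent of $M/s$ in the depth of NESTANets is optimal among bounded networks of polynomial width, however their weights are chosen. A polynomial improvement must therefore restrict the operators, the signals or the range of $s$.

Three questions remain open here. First, our bound concerns fixed accuracy, and does not show that the product $\sqrt{M/s}\,k$ is necessary for large $k$. Second, our signals have dense tails, so we do not determine the exponent for exactly sparse signals. Third, our examples have $s$ large, and the optimal depth for a general relation between $s$ and $M$ is not determined.
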